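# A Multilevel Subspace Search Method for Box Constrained Quadratic Programming under Block Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized subspace search method is given for minimizing a quadratic function over a box, when the Hessian is positive definite and block diagonally dominant in the spectral norm. Let the Hessian have order $n$, $m$ nonzero $d\times d$ blocks, and known spectral bounds with ratio $\kappa$. In exact real arithmetic, the method reduces the expected objective error by a factor $\varepsilon$. For fixed $d$, its expected work is $m(n\kappa)^{o(1)}\log(1/\varepsilon)$ and its expected parallel depth is $(n\kappa)^{o(1)}\log(1/\varepsilon)$. The work is therefore almost linear when $\kappa$ is polynomially bounded. Each iteration solves independent subproblems on shallow trees, which are built from random walks on the blocks.

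*Key words:* Subspace search method, Quadratic programming, Block diagonal dominance, Parallel algorithm

## 1. Introduction

We study the problem

$$\min\ f(x)=\tfrac12x^THx+b^Tx\quad\text{s.t. } x\in\Omega=\{x\in R^n: l\le x\le u\},\tag{1.1}$$

where $H$ is symmetric positive definite. The vector $x$ is divided into $t$ blocks of size $d$, so that $n=td$ and $\Omega=X_1\times\cdots\times X_t$. We call $H$ *block diagonally dominant* if

$$\lambda_{\min}(H_{ii})\ge\sum_{j\ne i}\|H_{ij}\|_2,\qquad i=1,\dots,t.\tag{1.2}$$

This is the condition of Feingold and Varga [6] for the spectral norm, with equality allowed. Let $m$ be the number of nonzero blocks. The input includes the norms in (1.2) and bounds $0\prec\mu I\preceq H\preceq\nu I$, and we put $\kappa=\nu/\mu$.

Such problems arise when several bounded unknowns sit at each node of a network or mesh. Wei [21] solved (1.1) by minimizing over all blocks simultaneously. The main theorem of [21] asserts convergence for M-matrices and block diagonally dominant matrices, without a rate. Linear convergence for regular splittings is due to Luo and Tseng [12], but it can be slow. For example, take

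$$H=\begin{pmatrix}I&-\gamma O\\-\gamma O^T&I\end{pmatrix},$$

where $O$ is the plane rotation through $\pi/4$ and $1/\sqrt2<\gamma<1$. Near an interior solution, Wei's iteration multiplies the error norm by $\gamma=(\kappa-1)/(\kappa+1)$.

Accelerated methods [16, 19] need $O(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products. Interior point methods [14] need about $\sqrt n$ linear systems, and under (1.2) each can be solved in nearly linear time for fixed $d$ [9]. Nearly linear time is also known for problems of small treewidth [8].

More is known when $d=1$. Laplacian problems with sign constraints can be solved in nearly linear time [5], and convex flow problems in almost linear time [4]. Parallel methods for M-matrices are studied in [20] and, for the related scaling problem, in [11]. These methods rely on flows or on nonnegative inverses, which are not available for matrix blocks. The example above satisfies (1.2), yet no diagonal scaling makes it diagonally dominant entrywise. For fixed $d\ge2$ and general sparsity, the best bound of this type known to us is $m\min(\sqrt\kappa,\sqrt n)$, up to logarithms.

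In this paper we replace the square root by a subpolynomial factor. Put

$$\lambda=\lceil\log(16n\kappa)\rceil,\qquad \Lambda=\exp\Big(C_1\sqrt{\lambda\log(d\lambda)}\Big),\tag{1.3}$$

with an absolute constant $C_1$. Under (1.2), our method contracts the expected objective error by $1-1/\Lambda$ per iteration. An iteration has expected work $m\Lambda$ and expected depth $\Lambda$. If $d$ is fixed and $\kappa$ lies between two positive powers of $n$, this improves the bound above by a power of $n$.

Some dependence on $d$ is to be expected, since every positive definite matrix satisfies (1.2) when $t=1$. We claim no improvement on the specialized methods for $d=1$. The bounds are asymptotic, and no numerical experiments are reported.

Several ingredients come from earlier work.

- Working with copies of variables follows the fictitious space method [15] and constraint decomposition [18].
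- Multilevel approximation of graphs by trees appears in [5, 13], and smoothing of random partitions in [10].
- Truncated walks are used in [17].
- Lemma 3.1 combines Markov type [2] with a pathwise form of the entropy estimate in [3].

The algorithm is derived in Section 2. Its convergence and cost are established in Section 3.

## 2. Derivation of the Algorithm

We scale $f$ so that $\nu=1$. Thus $\|x\|^2/\kappa\le x^THx\le\|x\|^2$. The letter $C$ denotes absolute constants, and

$$N=n\kappa,\qquad L=\Big\lceil\sqrt{\lambda/\log(d\lambda)}\Big\rceil,\qquad T=\lceil12000\,\lambda^3N^{1/L}\rceil .$$

*Work* counts real arithmetic operations, square roots, comparisons, uniform random draws and projections onto the sets $X_i$. *Depth* is the length of the longest chain of dependent operations.

A $d\times d$ matrix $A$ with $\|A\|_2\le1$ is called a contraction. By the singular value decomposition, it is the mean of a random orthogonal matrix $O$. Define the convex quadratic form

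$$[a,z]_A=\|a\|^2+\|z\|^2-2a^TAz=\|a-Az\|^2+z^T(I-A^TA)z=E\|a-Oz\|^2.\tag{2.1}$$

If $M,A,M'$ are contractions and $K=M^TAM'$, then

$$[a,a']_A\le3\big([a,z]_M+[z,z']_K+[a',z']_{M'}\big),\tag{2.2}$$

$$[z,z']_K\le3\big([a,z]_M+[a,a']_A+[a',z']_{M'}\big).\tag{2.3}$$

To see this, take independent orthogonal matrices $O_1,O,O_2$ with means $M,A,M'$, and use

$$a-Oa'=(a-O_1z)+(O_1z-OO_2z')+O(O_2z'-a').$$

A *graph form* on $\{1,\dots,t\}$ is a sum

$$Q(x)=\sum_{e=(i,j)}w_e[x_i,x_j]_{A_e}$$

with $i\ne j$, weights $w_e>0$ and contractions $A_e$. Parallel edges are allowed, and reversing an edge transposes $A_e$. We write $D_i=\sum_{e\ni i}w_e$ and $W=\sum_ew_e$.

As in [9], (1.2) gives

$$x^THx=Q_0(x)+\sum_ix_i^TB_ix_i,\qquad B_i=H_{ii}-D_iI\succeq0.\tag{2.4}$$

Here $Q_0$ has one edge for each nonzero block with $i<j$, with $w_e=\|H_{ij}\|_2$ and $A_e=-H_{ij}/w_e$. Its total weight is at most $n$.

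Associate with $Q$ the lazy random walk. From $i$ it stays put with probability $1/2$, and it crosses $e\ni i$ with probability $w_e/(2D_i)$. Let $P$ be its transition matrix. Let $\mathbf P$ be the block matrix in which each crossing probability is multiplied by $A_e$, and each holding probability by $I$. An isolated vertex is held with probability one. Put $\chi(r)=\min\{1,\max\{0,r-1\}\}$.

**Procedure C** (coarsening of $Q$). Repeat the following trial until it is accepted.

(a) Draw $s$ uniformly from $\{0,\dots,T-1\}$. For $c=1,\dots,t$, draw $\theta_c$ uniformly from $(0,1/(3\lambda))$. All draws are independent.

(b) Start from the identity matrices $\tilde h$ and $\tilde{\mathbf h}$, of orders $t$ and $n$. Perform $s$ times the update $\tilde h:=P\tilde h$, $\tilde{\mathbf h}:=\mathbf P\tilde{\mathbf h}$. After each update, set $\tilde h_{ic}$ and the block $\tilde{\mathbf h}_{ic}$ to zero whenever $\tilde h_{ic}<\theta_c/T^2$. Reject if a row of $\tilde h$ then has more than $18\lambda T^2$ nonzeros.

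(c) Put $\rho_{ic}=\chi(\tilde h_{ic}/\theta_c)$. Reject if a row of $\rho$ has sum less than $1$ or more than $18\lambda$ nonzeros. Put $p_{ic}=\rho_{ic}/\sum_{c'}\rho_{ic'}$, and put $M_{ic}=\tilde{\mathbf h}_{ic}/\tilde h_{ic}$ when $p_{ic}>0$.

(d) For $e=(i,j)$ put $\tau_e=\frac12\sum_c|p_{ic}-p_{jc}|$. Reject if $\sum_ew_e\tau_e^2>12000\lambda^3W/T$.

Each $M_{ic}$ is an average of products of contractions, so it is a contraction. For $e=(i,j)$ write

$$\alpha_c=\min(p_{ic},p_{jc}),\quad\beta_c=p_{ic}-\alpha_c,\quad\beta'_c=p_{jc}-\alpha_c,\quad K_{cc'}=M_{ic}^TA_eM_{jc'},$$

where the dependence on $e$ is suppressed. Both $\beta$ and $\beta'$ have sum $\tau_e$. Omitting terms of weight zero, define

$$R_c(z)=\sum_ew_e\alpha_c[z,z]_{K_{cc}},\qquad Q'(z)=\sum_ew_e\sum_{c,c'}\beta_c\beta'_{c'}[z_c,z_{c'}]_{K_{cc'}}.\tag{2.5}$$

Since $\beta_c\beta'_c=0$, $Q'$ is a graph form. It has at most $(18\lambda)^2$ times as many edges as $Q$. By (d), its total weight is

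$$W'=\sum_ew_e\tau_e^2\le N^{-1/L}W.\tag{2.6}$$

Suppose that $x_i=\sum_cp_{ic}y_{ic}$. The pair $(x_i,x_j)$ is the sum of $\sum_c\alpha_c(y_{ic},y_{jc})$ and $\tau_e$ times an average of the pairs $(y_{ic},y_{jc'})$, taken with weights $\beta_c\beta'_{c'}/\tau_e^2$. By convexity,

$$[x_i,x_j]_{A_e}\le2\sum_c\alpha_c[y_{ic},y_{jc}]_{A_e}+2\sum_{c,c'}\beta_c\beta'_{c'}[y_{ic},y_{jc'}]_{A_e}.$$

Apply (2.2) to each term and use $\alpha_c+\tau_e\beta_c\le p_{ic}$, together with its analogue for $j$. For arbitrary $z$ we obtain

$$Q(x)\le6\sum_{i,c}D_ip_{ic}[y_{ic},z_c]_{M_{ic}}+6\sum_cR_c(z_c)+6Q'(z).\tag{2.7}$$

We now apply Procedure C $L$ times, with $Q_{\ell+1}=Q_\ell'$. The data computed from $Q_\ell$ are denoted by $D^\ell,W_\ell,p^\ell,M^\ell,R^\ell$. By (2.6), $W_\ell\le n$ for every $\ell$, and $W_L\le1/\kappa$.

These data define a forest. A node of level $\ell\in\{0,\dots,L\}$ is a sequence $a=(c_\ell,\dots,c_L)$ with positive mass

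$$q(a)=\prod_{k=\ell}^{L-1}p^k_{c_kc_{k+1}}.$$

Its label is $i(a)=c_\ell$. For $\ell<L$, its parent $a^+$ is obtained by deleting $c_\ell$, and $M_a=M^\ell_{c_\ell c_{\ell+1}}$. Below each node $a$ of level $0$ we attach a leaf $\hat a$, with the same mass and label and with $M_{\hat a}=I$. At each level, the masses of the nodes with a given label sum to one. The number of nodes is $n_F\le(L+2)t(18\lambda)^L$.

Give every node a variable $y_a\in R^d$, and read $M_ay_{a^+}$ as zero at the roots. Writing $\sum^{(\ell)}$ for a sum over the nodes of level $\ell$, define

$$\begin{aligned}\Psi(y)={}&2\sum\nolimits^{(0)}q(a)\big(\|y_{\hat a}-y_a\|^2+y_a^TB_{i(a)}y_a\big)\\
&+2\sum_{\ell<L}6^{\ell+1}\Big(\sum\nolimits^{(\ell)}q(a)D^\ell_{i(a)}[y_a,y_{a^+}]_{M_a}+\sum\nolimits^{(\ell+1)}q(a)R^\ell_{i(a)}(y_a)\Big)\\
&+4\cdot6^LW_L\sum\nolimits^{(L)}\|y_a\|^2+\frac1{\kappa n_F}\sum_a\|y_a-M_ay_{a^+}\|^2.\end{aligned}\tag{2.8}$$

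Let $\bar y_i$ be the sum of $q(a)y_a$ over the leaves with label $i$. At a point $x\in\Omega$ with $g=\nabla f(x)$, consider the subproblem

$$\min\ \Phi(y)=g^T\bar y+\tfrac12\Psi(y)\quad\text{s.t. } x_{i(a)}+y_a\in X_{i(a)}\ \text{ for every leaf }a.\tag{2.9}$$

It separates into one independent problem for each tree. The point $y=0$ is feasible, so $\min\Phi\le0$.

**Algorithm B.** Choose $x^0\in\Omega$. For $k=0,1,\dots$, perform the following steps.

(i) Construct the forest and the form (2.8), using new random numbers.

(ii) With $x=x^k$, find a feasible $y$ for (2.9) such that $\Phi(y)\le\frac12\min\Phi$.

(iii) Set $x^{k+1}=x^k+\bar y$.

Step (ii) is reduced to $d$-dimensional searches in Lemma 3.4.

## 3. Convergence Results

The main task is to show that $Q'$ is not much larger than $Q$ at a fixed vector, although its total weight is much smaller. We begin with a lemma on the walk.

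Fix a graph form with $W>0$ and a vector $x$. Let $v_0,\dots,v_T$ be the lazy walk, started from its stationary law $D_i/(2W)$. Attach to step $k$ a conditionally independent orthogonal matrix $O_k$. Its mean is $A_e$ if $e$ is crossed, and it is the identity if the walk stays put. Put $Z_k=O_1\cdots O_kx_{v_k}$ and $h^s=P^s$. Define

$$I_s(i,c)=\sum_jP_{ij}\Big(1-\sqrt{h^s_{jc}/h^{s+1}_{ic}}\Big)^2,\qquad\bar I_s(i)=\sum_ch^{s+1}_{ic}I_s(i,c),$$

with $I_s(i,c)=0$ if $h^{s+1}_{ic}=0$. Finally, let

$$S=\sum_{k<T}I_{T-1-k}(v_k,v_T),\qquad\bar S=\sum_{k<T}\bar I_{T-1-k}(v_k),\qquad\Delta=\max_k\|Z_k-Z_T\|^2.$$

**Lemma 3.1.** *We have*

$$E\|Z_k-Z_{k+s}\|^2\le\frac{sQ(x)}{2W},\qquad E\bar S\le\lambda,\tag{3.1}$$

$$E[(S+\bar S)\Delta]\le CT\big(\lambda^4Q(x)/W+e^{-\lambda}\|x\|^2\big).\tag{3.2}$$

*Proof.* The operator $\mathbf P$ is a self-adjoint contraction for the inner product weighted by the stationary law. Since $1-r^s\le s(1-r)$ on $[-1,1]$,

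$$E\|Z_k-Z_{k+s}\|^2=2\langle x,(I-\mathbf P^s)x\rangle\le2s\langle x,(I-\mathbf P)x\rangle=\frac{sQ(x)}{2W}.$$

Every interval $[k,T]$ is a union of dyadic intervals counted backwards from $T$, with at most one of each length. The Cauchy–Schwarz inequality and the last bound therefore give

$$E\Delta\le(1+\log_2T)^2\,\frac{TQ(x)}{2W}\le C\lambda^2\,\frac{TQ(x)}W.\tag{3.3}$$

Condition on $v_0$ and on $v_T=c$, and put $U_k=h^{T-k}_{v_kc}$. The conditioned walk is a Markov chain. At time $k$ it moves from $i$ to $j$ with probability $P_{ij}h^{T-k-1}_{jc}/h^{T-k}_{ic}$. Given the past, the mean of $(U_k/U_{k+1})^{1/2}$ is thus

$$\sum_jP_{ij}\sqrt{h^{T-k-1}_{jc}/h^{T-k}_{ic}}=1-\tfrac12I_{T-1-k}(i,c)\le e^{-I_{T-1-k}(i,c)/2}.$$

Multiplying over $k$ and using $U_T=1$, we find $E[e^{S/2}\mid v_0,v_T]\le U_0^{-1/2}$. Hence

$$E[e^{S/2}\mid v_0]\le\sum_c\sqrt{h^T_{v_0c}}\le\sqrt t.$$

It follows that $\Pr(S>4\lambda)\le e^{-\lambda}$ and, by Jensen's inequality, $E[S\mid v_0]\le\log t\le\lambda$.

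This argument applies to every starting vertex and every horizon. Moreover, $\bar I_{T-1-k}(v_k)$ is the conditional mean of $I_{T-1-k}(v_k,v_T)$ given $v_0,\dots,v_k$. Therefore

$$E\Big[\sum_{k\ge j}\bar I_{T-1-k}(v_k)\,\Big|\,v_0,\dots,v_j\Big]\le\lambda\qquad\text{for every }j,$$

and (3.1) is proved.

We next use Khasminskii's moment argument. Bound $\bar S^r$ by $r!$ times the sum over nondecreasing $r$-tuples of times, and apply the last inequality $r$ times. This gives $E\bar S^r\le r!\lambda^r$. Thus $Ee^{\bar S/(2\lambda)}\le2$ and $\Pr(\bar S>2\lambda^2)\le2e^{-\lambda}$.

Since $I_s\le2$, we always have $S+\bar S\le4T$. Also $\Delta\le4\|x\|^2$. Consequently

$$E[(S+\bar S)\Delta]\le(4\lambda+2\lambda^2)E\Delta+48Te^{-\lambda}\|x\|^2,$$

and (3.3) gives (3.2). $\square$

**Lemma 3.2.** *Suppose that $W\le n$. A trial of Procedure C is accepted with probability at least $1/2$. For a fixed $x$, put $Y_i=\sum_{c:\,p_{ic}>0}[x_i,x_c]_{M_{ic}}$. The output of the procedure satisfies*

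$$E\Big[\sum_iD_iY_i+\sum_cR_c(x_c)\Big]\le C\lambda TQ(x),\tag{3.4}$$

$$EQ'(x)\le C\lambda^7\big(Q(x)+\|x\|^2/\kappa\big).\tag{3.5}$$

*Proof.* The case $W=0$ is trivial. We analyze one trial, letting step (b) run to completion. Write $h=h^s$, and let $E_\theta$ denote expectation over the thresholds with $s$ fixed.

*Truncation.* Since $P$ is stochastic, each truncation adds at most $\theta_c/T^2$ to the largest error in column $c$. Hence

$$0\le h_{ic}-\tilde h_{ic}\le\theta_c/T.\tag{3.6}$$

If $\theta_c\le h_{ic}/3$, then $\rho_{ic}=1$. So a given row of $\rho$ has sum less than one with probability at most $e^{-\lambda}$.

An entry that survives update $k$ satisfies $\theta_c\le T^2h^k_{ic}$, and $\rho_{ic}>0$ requires $\theta_c<h_{ic}$. The row counts in (b) and (c) are therefore bounded by sums of independent indicators, with means at most $3\lambda T^2$ and $3\lambda$. By Chernoff's bound, such a sum exceeds $r$ with probability at most $2^{-r}$ if $r$ is at least six times its mean. A union bound shows that (b) or (c) rejects with probability at most $1/8$.

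*Variation along an edge.* For $e=(i,j)$ put

$$a_{ec}=\max(h_{ic},h_{jc}),\qquad J_{ec}=|h_{ic}-h_{jc}|/a_{ec},$$

with $0/0=0$. We have $\chi(r)-\chi(rr')\le2(1-r')$ for $r\ge0$ and $0\le r'\le1$. With (3.6), this yields

$$|\rho_{ic}-\rho_{jc}|\le\xi_{ec}:=(2J_{ec}+1/T)\,\mathbf 1\{\theta_c<a_{ec}\}.$$

When the row sums of $\rho$ are at least one, normalization gives $\tau_e\le\xi_e:=\sum_c\xi_{ec}$. Given $s$, the summands are independent, and $\sum_ca_{ec}\le2$. By the Cauchy–Schwarz inequality,

$$E_\theta\xi_e^2\le21\lambda^2\sum_ca_{ec}(2J_{ec}+1/T)^2\le21\lambda^2\Big(8\sum_ca_{ec}J_{ec}^2+4/T^2\Big).\tag{3.7}$$

Fix $i,c$ with $h^{s+1}_{ic}>0$. Put $r_j=(h_{jc}/h^{s+1}_{ic})^{1/2}$ and, for $e=(i,j)$, put $V_e=(1-r_i)^2+(1-r_j)^2$. Then

$$\sum_{e\ni i}w_eV_e=2D_iI_s(i,c),\qquad J_{ec}\max(r_i,r_j)\le2|r_i-r_j|.$$

The second relation gives $a_{ec}J_{ec}^2\le8h^{s+1}_{ic}V_e$. It also gives $J_{ec}^2\le32V_e$ when $\max(r_i,r_j)\ge1/2$. Otherwise the latter bound follows from $J_{ec}\le1$. If $h^{s+1}_{ic}=0$, then $J_{ec}=0$ for all $e\ni i$. Thus

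$$\sum_{e\ni i}w_eJ_{ec}^2\le64D_iI_s(i,c),\qquad\sum_{e\ni i}w_e\sum_ca_{ec}J_{ec}^2\le16D_i\bar I_s(i).\tag{3.8}$$

By stationarity, the mean over $s$ of $\sum_iD_i\bar I_s(i)$ is $2W\,E\bar S/T$. So (3.1), (3.7) and (3.8) imply

$$E\sum_ew_e\xi_e^2\le21\lambda^2\big(128\lambda W/T+4W/T^2\big)\le3000\lambda^3W/T.$$

By Markov's inequality, (d) rejects with probability at most $1/4$. This proves the first assertion. Conditioning on acceptance therefore at most doubles the expectation of any nonnegative quantity.

*Displacements.* Put

$$G^s_{ic}=E\big[\|Z_0-Z_s\|^2\,\mathbf 1\{v_s=c\}\mid v_0=i\big].$$

The entries $\tilde h_{ic}$ and $\tilde{\mathbf h}_{ic}$ are sums over the same subset of the walks from $i$ to $c$. By (2.1), $\tilde h_{ic}[x_i,x_c]_{M_{ic}}\le G^s_{ic}$. If $p_{ic}>0$, then $h_{ic}\le2\tilde h_{ic}$ by (3.6). Hence

$$Y_i\le Y_i^*:=2\sum_{c:\,\theta_c<h_{ic}}G^s_{ic}/h_{ic}.$$

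We have $E_\theta Y_i^*\le6\lambda\sum_cG^s_{ic}$, and (3.1) gives

$$\sum_{i,c}D_iG^s_{ic}\le sQ(x).\tag{3.9}$$

By (2.3) and (2.5),

$$\sum_cR_c(x_c)\le3Q(x)+3\sum_iD_iY_i,\qquad Q'(x)\le3Q(x)+3\sum_i\sum_{e\ni i}w_e\tau_e^2Y_i.\tag{3.10}$$

The first inequality in (3.10) and the bound on $E_\theta Y_i^*$ prove (3.4).

To prove (3.5), consider the term of $Y_i^*$ with index $c$. Separate $\xi_{ec}$ from the other summands of $\xi_e$, which are independent of $\theta_c$. Applying (3.7) to those summands, we get

$$E_\theta[\xi_e^2Y_i^*]\le C\lambda^3\sum_cG^s_{ic}\Big(J_{ec}^2+\sum_{c'}a_{ec'}J_{ec'}^2+T^{-2}\Big).$$

Laziness gives $G^s_{ic}\le2G^{s+1}_{ic}$. By (3.8) and (3.9),

$$E_\theta\sum_i\sum_{e\ni i}w_e\xi_e^2Y_i^*\le C\lambda^3\Big(Q(x)+\sum_{i,c}D_iG^{s+1}_{ic}\big(I_s(i,c)+\bar I_s(i)\big)\Big).$$

By stationarity, with $k=T-1-s$, the last sum equals

$$2W\,E\big[\big(I_s(v_k,v_T)+\bar I_s(v_k)\big)\|Z_k-Z_T\|^2\big].$$

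Its mean over $s$ is at most $(2W/T)E[(S+\bar S)\Delta]$. Since $We^{-\lambda}\le1/\kappa$, (3.5) follows from (3.2) and (3.10). $\square$

**Lemma 3.3.** *Every outcome of the construction satisfies*

$$\bar y^TH\bar y\le\Psi(y)\qquad\text{for all }y.\tag{3.11}$$

*For a fixed $x\in R^n$, define $x^\sharp$ by $x^\sharp_a=x_{i(a)}$. Then*

$$E\Psi(x^\sharp)\le\Theta\,x^THx,\qquad\Theta=T(C\lambda)^{7L+7}.\tag{3.12}$$

*Proof.* Let $z^\ell_i$ be the sum of $q(a)y_a$ over the nodes of level $\ell$ with label $i$. Since $H\preceq I$,

$$\bar y^TH\bar y\le2\|\bar y-z^0\|^2+2\sum_i(z_i^0)^TB_iz_i^0+2Q_0(z^0).$$

By Jensen's inequality, the first two terms are bounded by the first line of (2.8).

For $\ell<L$, let $y_{ic}$ be the sum of $q(a^+)y_a$ over the nodes $a=(i,c,\dots)$ of level $\ell$. Then $z^\ell_i=\sum_cp^\ell_{ic}y_{ic}$. Moreover, $(y_{ic},z^{\ell+1}_c)$ is the average of the corresponding pairs $(y_a,y_{a^+})$, with weights $q(a^+)$. Thus (2.7) and Jensen's inequality give

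$$Q_\ell(z^\ell)\le6\sum\nolimits^{(\ell)}q(a)D^\ell_{i(a)}[y_a,y_{a^+}]_{M_a}+6\sum\nolimits^{(\ell+1)}q(a)R^\ell_{i(a)}(y_a)+6Q_{\ell+1}(z^{\ell+1}).$$

Finally, $Q_L(z^L)\le2W_L\|z^L\|^2$. Combining these inequalities proves (3.11).

Now fix $x$. Apply (3.5) conditionally on the preceding levels. Since $Q_0(x)$ and $\|x\|^2/\kappa$ are at most $x^THx$, induction gives

$$EQ_\ell(x)\le(C\lambda^7)^\ell x^THx.$$

At $y=x^\sharp$, the first line of (2.8) is at most $2x^THx$. By (3.4), the bracket of index $\ell$ in the second line has mean at most $C\lambda T\,EQ_\ell(x)$. The third line is at most $(4\cdot6^L+4)\|x\|^2/\kappa$. Summing proves (3.12). $\square$

**Lemma 3.4.** *Step (ii) of Algorithm B can be carried out with work $n_F(d\lambda)^{CL}$ and depth $(d\lambda)^{CL}$, once $g$ is known.*

*Proof.* By (2.1),

$$\Psi(y)=\sum_a\omega_a\|y_a-M_ay_{a^+}\|^2+\sum_ay_a^TF_ay_a,$$

where $F_a\succeq0$, and $F_a=0$ at the leaves. By (2.8) we can choose $\Gamma\ge\max(2,n_F)$ such that

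$$\omega_a\ge1/\Gamma,\qquad\sum_a(\omega_a+\|F_a\|_2)\le\Gamma,\qquad\log\Gamma\le CL\lambda.$$

Consider the part of (2.9) that belongs to the subtree of $a$, with $M_ay_{a^+}$ replaced by $z$. Let $\varphi_a(z)$ be its minimum, and let $\pi_a(z)$ be the optimal $y_a$. Then $\varphi_a$ is a Moreau envelope and $\pi_a$ is a proximal map. In particular, $\pi_a$ is nonexpansive, and $\nabla\varphi_a(z)=\omega_a(z-\pi_a(z))$ is $\omega_a$-Lipschitz.

At a leaf with label $i$, $\pi_a(z)$ is the projection of $z-q(a)g_i/\omega_a$ onto $X_i-x_i$. At any other node, it minimizes

$$\psi(y)=\tfrac12\omega_a\|y-z\|^2+\tfrac12y^TF_ay+\sum_{a':\,(a')^+=a}\varphi_{a'}(M_{a'}y),\qquad y\in R^d.$$

This function is $1/\Gamma$-strongly convex, and its gradient is $\Gamma$-Lipschitz.

Let $r$ be the maximum of $\|\pi_a(0)\|$ over the leaves. Moving a single leaf from zero shows that

$$\min\Phi\le-r^2/(2\Gamma).\tag{3.13}$$

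At a node that is not a leaf, strong convexity gives $\|\pi_a(0)\|\le\Gamma^2\max_{a'}\|\pi_{a'}(0)\|$, where $a'$ runs over the children and an empty maximum is zero. Hence

$$\|\pi_a(z)\|\le\|z\|+r_0,\qquad r_0=\Gamma^{2L+2}r.$$

If $r=0$, then $y=0$ is optimal. Assume that $r>0$.

Suppose that the maps of the children can be evaluated with error at most $\eta\le r$. We then have an approximation $\tilde g$ to $\nabla\psi$ with error at most $\Gamma\eta$. Run the central-cut ellipsoid method [7], or bisection if $d=1$, from the ball of radius $\|z\|+2r_0$ about zero. A center outside this ball is cut off by a separating hyperplane. At a center $y$ inside it, stop if $\|\tilde g\|\le3\Gamma^3\eta$, and otherwise cut with $\tilde g$.

On stopping, $\|y-\pi_a(z)\|\le4\Gamma^4\eta$. If we do not stop, then $\delta=\|y-\pi_a(z)\|>2\Gamma^2\eta$, and so

$$\tilde g^T(y-\pi_a(z))\ge\delta^2/(2\Gamma),\qquad\|\tilde g\|\le2\Gamma\delta.$$

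Every cut therefore keeps the ball of radius $\eta/2$ about $\pi_a(z)$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$. Thus the method stops within $Cd^2\log\big(2(\|z\|+2r_0)/\eta\big)$ steps.

Put $\eta_*=r/(2(L+1)\Gamma^2)$. Use this construction recursively, with error $\eta_*(4\Gamma^4)^{\ell-L}$ at level $\ell$, counting the leaves as level $-1$. Then pass from the roots downwards, setting $y_a$ equal to the computed value of $\pi_a(M_ay_{a^+})$. The leaves are computed exactly from their parents, so $y$ is feasible.

By nonexpansiveness, every non-leaf variable is within $(L+1)\eta_*$ of its optimal value. After minimization over the leaves, $\Phi$ is an unconstrained function with a $2\Gamma$-Lipschitz gradient. Hence

$$\Phi(y)-\min\Phi\le\Gamma n_F(L+1)^2\eta_*^2\le r^2/(4\Gamma).$$

By (3.13), $\Phi(y)\le\frac12\min\Phi$.

All arguments $z$ have norm at most $2(L+2)r_0$. Each search therefore takes at most $Cd^2L^2\lambda$ steps. A step calls every child once, in parallel, and the recursion has $L+2$ levels. The stated costs follow. $\square$

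**Theorem 3.5.** *Suppose that $H$ is symmetric, satisfies (1.2), and has given bounds $0\prec\mu I\preceq H\preceq\nu I$. Let the $X_i$ be boxes or, more generally, nonempty closed convex sets given by their projections. Let $x^*$ be the minimizer of $f$ on their product, and let $\Lambda$ be as in (1.3).*

*Then the iterates of Algorithm B are feasible, $f(x^k)$ is nonincreasing, and*

$$E[f(x^k)-f(x^*)]\le(1-1/\Lambda)^k\,\big(f(x^0)-f(x^*)\big).\tag{3.14}$$

*The whole sequence converges to $x^*$ almost surely. An iteration has expected work at most $m\Lambda$ and expected depth at most $\Lambda$. Thus, for $0<\varepsilon\le1/2$, the expected objective error is reduced by the factor $\varepsilon$ with expected work $O(m\Lambda^2\log(1/\varepsilon))$ and expected depth $O(\Lambda^2\log(1/\varepsilon))$.*

*Proof.* Each $x_i^{k+1}$ is a convex combination of points of $X_i$, so it is feasible. By (3.11),

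$$f(x^{k+1})-f(x^k)=g^T\bar y+\tfrac12\bar y^TH\bar y\le\Phi(y)\le\tfrac12\min\Phi\le0.$$

Condition on $x^k$ and put $z=x^*-x^k$. This vector does not depend on the new forest. Since $\Theta\ge1$, the point $z^\sharp/\Theta$ is feasible for (2.9), and its leaf average is $z/\Theta$. By (3.12),

$$E\min\Phi\le\frac{g^Tz}\Theta+\frac{z^THz}{2\Theta}=-\frac{f(x^k)-f(x^*)}\Theta.$$

This proves (3.14) whenever $\Lambda\ge2\Theta$. The objective errors are nonincreasing and their means tend to zero, so they tend to zero almost surely. Strong convexity then gives $x^k\to x^*$.

It remains to count operations. Every $Q_\ell$ has at most $m(18\lambda)^{2L}$ edges, and $t\le m$. A trial of Procedure C makes at most $T$ sparse multiplications, with at most $18\lambda T^2$ stored entries per row. These are performed in parallel by forming the products, sorting them and summing. By Lemma 3.2, each level takes at most two trials on average.

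Together with Lemma 3.4, this bounds the expected work of an iteration by $mT^3(d\lambda)^{CL}$, and its expected depth by $T(d\lambda)^{CL}$. Since $\log(d\lambda)\le2\lambda$, our choice of $L$ gives

$$\frac{\log N}L+L\log(d\lambda)\le C\sqrt{\lambda\log(d\lambda)}.$$

Hence $2\Theta$ and $T^3(d\lambda)^{CL}$ are at most $\Lambda$ when $C_1$ is large enough. Taking $k=\lceil\Lambda\log(1/\varepsilon)\rceil$ completes the proof. $\square$

Note that $\Lambda=(n\kappa)^{o(1)}$ whenever $d=(n\kappa)^{o(1)}$. The M-matrices considered in [21] are covered after a scaling, which can be found by the nearly linear time M-matrix solver of [1].

**Corollary 3.6.** *Suppose that $H$ is a symmetric nonsingular M-matrix with the given spectral bounds. Suppose also that a vector $\zeta$ with $\frac12\le(H\zeta)_i\le\frac32$ for all $i$ is given. After a diagonal scaling of (1.1), the conclusions of Theorem 3.5 hold with $d=1$ and a larger absolute constant $C_1$.*

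*Proof.* Since $H^{-1}\ge0$ entrywise, $\zeta$ is positive. The off-diagonal entries of $H$ are nonpositive, so $H_{ii}\zeta_i\ge1/2$. Hence

$$\frac1{2\nu}\le\zeta_i\le\frac{3\sqrt n}{2\mu}.$$

The substitution $x=\mathrm{diag}(\zeta)x'$ turns $\Omega$ into another box. The new Hessian satisfies (1.2) with $d=1$, because $H\zeta>0$. It has spectral bounds with ratio at most $9n\kappa^3$, so $\lambda$ increases by at most a constant factor. $\square$
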